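\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsthm,amsmath,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ES}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\bs}{\beta^\star}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}
\title{Asymptotically optimal staffing of a many-server queue\\ with time-varying demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimize waiting and idle costs in the $M_t/G/s_t$ queue over all deterministic staffing functions. The arrival rate is $n\lambda(t)$, with $\lambda$ bounded away from zero and infinity, and service is first-come first-served, with interrupted services resumed. For positive service times with finite mean, we prove that as $n\to\infty$ the optimal cost divided by $\sqrt n$ converges to the value of a convex Gaussian program with a unique solution. Assuming a finite fourth moment, we then use this limit to assess steady-state staffing. The optimality gap of offered-load square-root staffing is at most a boundary term plus a term quadratic in the variation of $\sqrt\lambda$. For smooth demand with a long period $P$, we find the optimal long-run cost up to $o(P^{-2})$. It is attained by a square-root rule whose safety staffing follows demand with a fixed lag. For exponential service times the lag is explicit and always exceeds that of the offered load.
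\end{abstract}

\noindent\textbf{Keywords:} Many-server queue, time-varying arrivals, square-root staffing, optimality gap.

\section{Introduction}

A large service system has to weigh waiting customers against idle servers. Suppose that customers arrive at a high constant rate $\lambda$ and that service times are exponential with mean one. The asymptotically optimal number of servers is then
\begin{equation}\label{eq:srs}
s=\lambda+\bs\sqrt\lambda,
\end{equation}
and waiting and idleness together cost about $\kappa\sqrt\lambda$ per unit of time \cite{HW,BMR}. The constants $\bs$ and $\kappa$ come from a steady-state calculation.

Demand is seldom constant, so one would like to know what is lost by relying on such a calculation. Mathijsen and Zwart \cite{MZ} studied this question for a single-server L\'evy queue that keeps one speed during a period of length $T$. They found an optimality gap of order $1/T^2$ and a correction of order $1/T$ to the steady-state speed. They left two problems open. One concerns consecutive periods with different arrival rates, where the staffing decisions interact. The other concerns queues with many servers, to which their coupling does not apply. We treat both at once, for general service times, in the limit of a large system.

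The standard way to adapt \eqref{eq:srs} to time-varying demand is to replace $\lambda$ by the offered load, the mean number of busy servers in the infinite-server queue \cite{JMMW,FMMW}. This rule has been studied mainly as a way to keep the delay probability steady. The offered load lags the arrival rate \cite{EMW}, which also motivates the lagged stationary approximation in \cite{GK}. Diffusion limits for a given time-varying staffing function were obtained for Markovian queues in \cite{MMR,Puh}. For general service times and a fixed number of servers, the limit is Reed's convolution equation \cite{Reed,PR}, on which we build. Steady-state behavior in this regime is studied in \cite{GG,AR}.

Work on costs comes closest to ours. Niyirora and Pender \cite{NP} apply the maximum principle to a Gaussian approximation of a time-varying queue and obtain a square-root rule that is optimal for that approximation. Deterministic appointment plans are optimized at the diffusion scale in \cite{AAH}, for one server and a long horizon, and in \cite{HMM}, for systems with soft capacity. We know of no earlier result that identifies the optimal cost of the $M_t/G/s_t$ queue at the square-root scale, or that bounds the gap between offered-load staffing and the best staffing function, even for exponential service times.

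We let the arrival rate be $n\lambda(t)$, with $\lambda$ bounded away from zero and infinity, and write $nm(t)$ for the offered load. The limit $n\to\infty$ is always taken first. Theorem~\ref{thm:limit} shows that the least cost of any deterministic plan on $[0,T]$ is $\sqrt n\,V_T+o(\sqrt n)$, where $V_T$ is the value of a convex program. No regularity is imposed on the competing plans.

The other results assume a finite fourth moment of the service time. Theorem~\ref{thm:gap} shows that, apart from a bounded boundary term, $V_T$ is at least the pointwise stationary cost $\kappa\int_0^T\sqrt\lambda$. Offered-load staffing exceeds this cost by at most a boundary term and an amount \emph{quadratic} in the variation of $\sqrt\lambda$. For consecutive periods of length at least one with rates $\lambda_1,\lambda_2,\dots$, its total optimality gap, divided by $\sqrt n$, is therefore asymptotically at most
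\[
C\Big(1+\sum_k\big(\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k}\big)^2\Big).
\]
Theorem~\ref{thm:lag} identifies the quadratic term for continuously differentiable demand with a long period $P$. The long-run gap of offered-load staffing is then $O(P^{-2})$ per unit of time, and that of the corrected rule
\begin{equation}\label{eq:rule}
s(t)=nm(t)+\bs\sqrt{n\lambda(t-\ell^\star)}
\end{equation}
is $o(P^{-2})$. The lag $\ell^\star$ depends on the service-time distribution and the cost ratio, and not on the demand profile.

Section 2 describes the model and collects preliminary results. Section 3 derives the limiting cost, and Section 4 compares staffing rules. Section 5 evaluates $\ell^\star$ for exponential service times, and Section 6 concludes. The proofs are in the Appendix.

\section{Model description}

\subsection{A many-server queue with time-varying demand}

Customers arrive at an initially empty system according to a Poisson process with rate $n\lambda(t)$. The function $\lambda$ is measurable and $0<\lambda_-\le\lambda\le\lambda_+<\infty$. Service times are independent copies of a random variable $B>0$ with distribution function $G$ and $\E B=1$, independent of the arrivals. We put $\bar G=1-G$ and
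\[
m(t)=\int_0^t\lambda(t-v)\bar G(v)\dd v .
\]
A \emph{plan} is a deterministic integrable function $s:[0,T]\to\{0,1,\dots\}$. At time $t$, the $s(t)$ earliest arrivals among the customers present are served at unit rate. A service interrupted by a decrease of $s$ is later resumed. If $N(t)$ customers are present, then $Q=(N-s)^+$ of them wait and $I=(s-N)^+$ servers are idle.

\subsection{Cost structure}

For a relative cost $\alpha>0$, let
\begin{equation}
\Pi^n_T(s)=\E\int_0^T\big(Q(t)+\alpha I(t)\big)\dd t,\qquad \Pi_T^{n\star}=\inf_s\Pi^n_T(s).
\end{equation}
Up to a term that does not depend on the plan, this is the waiting cost plus a wage $\alpha$ per server per unit of time, with work left at time $T$ charged at the same wage. We call $(s-nm)/\sqrt n$ the \emph{margin} of a plan. Conversely, a function $b$ defines the plan $s_b^n=\lceil nm+\sqrt n\,b\rceil^+$.

\subsection{The Gaussian model}

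Let $W$ be Gaussian white noise on $\R\times(0,\infty)$ with intensity ${\rm d}a\,G({\rm d}z)$. For a function $f$ on $\R$, put
\[
\zeta_f(t)=\int f(a)\one\{a\le t<a+z\}\,W({\rm d}a,{\rm d}z).
\]
The process $\zeta_1$ is stationary with covariance $r(u)=\int_{|u|}^\infty\bar G$. We write $\zeta$ for the process with $f=\sqrt\lambda\,\one_{[0,\infty)}$. It has continuous paths and describes the fluctuations of the infinite-server queue.

Let $\G y(t)=\int y(t-v)G({\rm d}v)$ and $\G^*y(t)=\int y(t+v)G({\rm d}v)$. For an \emph{input} $x:\R\to\R$, Reed's equation takes the form
\begin{equation}\label{eq:reed}
X=x+\G X^+ .
\end{equation}
Here $X^+$ and $X^-$ represent the scaled numbers of waiting customers and idle servers. By its solution we mean the increasing limit of $X^{[0]}=x$, $X^{[j+1]}=x+\G(X^{[j]})^+$. The solution is nondecreasing, convex and positively homogeneous in $x$.

Let $0=S_0<S_1<\cdots$ be renewal epochs with increments distributed as $B$, independent of $W$. The symbol $\ES$ denotes expectation over these epochs only. Suppose that inputs vanish on $(-\infty,0)$. Then $\G$ is a contraction in norms weighted by $e^{-t}$, so the solution on $[0,T]$ is unique and Lipschitz in the input, both in $L^1$ and in $L^\infty$. Moreover,
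\begin{equation}\label{eq:crude}
|X'-X|(t)\le\ES\sum_{k\ge0}|x'-x|(t-S_k).
\end{equation}
A sharper comparison, valid on the whole line, follows a single server back in time until it finds the queue empty. Define
\[
\tau_x(t)=\min\{k\ge1:X(t-S_k)\le0\},\qquad L_xe(t)=\ES\sum_{0\le k<\tau_x(t)}e(t-S_k).
\]

\begin{lemma}\label{lem:sand}
Let $e=x'-x$, and let $X(t)$ and $X'(t)$ be finite. If $e$ has constant sign or both series converge absolutely, then $L_xe(t)\le X'(t)-X(t)\le L_{x'}e(t)$.
\end{lemma}

In the rest of this section we assume $\E B^4<\infty$. An input $x=\zeta_f-b$ with deterministic $b$ is \emph{regular}, with constant $C_0$, if $0\le f\le C_0$, $|b|\le C_0$, and $b\ge1/C_0$ outside an interval of length one. If $f$ vanishes on $(-\infty,0)$, then $b$ may vanish there too. A \emph{perturbation} is a process $e=\zeta_g-h$ with $g,h$ deterministic. We measure its size near $t$ by
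\[
[e]_t^2=\sum_{k\ge0}(1+k)^{-6}\,\E\big[e(t-S_k)^2\big].
\]

\begin{lemma}\label{lem:mom}
Let $x,x'$ be regular, let $e$ be a perturbation, and put
\[
\bar e(u)=|e(u)|+\|e(u)\|_2,\qquad D(t)=\ES\sum_{k<\tau_x(t)\vee\tau_{x'}(t)}\bar e(t-S_k).
\]
For each $p>1$ there is $C=C(p,C_0,G)$ such that, for all $t$ and $k\ge1$,
\[
\|X(t)\|_p\le C,\qquad \PP(\tau_x(t)>k)\le Ck^{-p},\qquad \|D(t)\|_p\le C[e]_t .
\]
In particular, $\|X'(t)-X(t)\|_p\le C[x'-x]_t$.
\end{lemma}

Let $X^\beta$ be the stationary solution with input $\zeta_1-\beta$. The steady-state cost is
\[
J_\infty(\beta)=\E X^\beta(0)^++\alpha\beta .
\]

\begin{lemma}\label{lem:stat}
The function $J_\infty$ is infinite for $\beta\le0$ and has a unique minimizer $\bs>0$. Put $\kappa=J_\infty(\bs)$, $x_\star=\zeta_1-\bs$, $X_\star=X^{\bs}$, and
\[
H(t)=\ES\min\{k\ge1:X_\star(t+S_k)\le0\},\qquad Z_\star=H\one\{X_\star>0\}.
\]
Then $H=1+\G^*Z_\star$ has all moments and $\E Z_\star=\alpha$. There is a function $w$ with $\int_0^\infty w=\kappa$ and $\int_0^\infty(1+v)|w(v)|\dd v<\infty$ such that, for bounded $f$,
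\begin{equation}\label{eq:kernel}
\E[Z_\star(t)\zeta_f(t)]=\int_0^\infty w(v)f(t-v)\dd v .
\end{equation}
\end{lemma}

For exponential service times, $X^\beta$ is the diffusion of \cite{HW}, and $\bs,\kappa$ are the constants of \cite{BMR}. For general $G$ we take Lemma~\ref{lem:stat} as their definition.

\section{Analysis of the objective function}

This section uses only the first moment of $B$. For $b\in L^1[0,T]$, let $X_b$ be the solution with input $\zeta-b$, taken to be zero before time $0$. Define
\begin{equation}
J_T(b)=\E\int_0^T\big(X_b^++\alpha X_b^-\big)\dd t,\qquad V_T=\inf_bJ_T(b).
\end{equation}
Integrating \eqref{eq:reed} gives
\begin{equation}\label{eq:convex}
\int_0^T(X^++\alpha X^-)=\int_0^TX^+h_T-\alpha\int_0^Tx,\qquad h_T(t)=1+\alpha\bar G(T-t),
\end{equation}
so $J_T$ is convex. Let $Z_b$ be the bounded solution of
\[
Z_b=\one\{X_b>0\}(1+\G^*Z_b)\ \text{ on }[0,T],\qquad Z_b=\alpha\ \text{ after }T.
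\]

\begin{thm}\label{thm:limit}
Fix $T>0$.
\begin{enumerate}
\item[(i)] $J_T$ has a unique minimizer $b_T^\star$, which is bounded. A bounded $b$ is this minimizer if and only if $\E Z_b(t)=\alpha$ for almost every $t\le T$.
\item[(ii)] As $n\to\infty$, $\Pi_T^{n\star}/\sqrt n\to V_T$. If $b$ is continuous and $b(0)\ge0$, then $\Pi^n_T(s^n_b)/\sqrt n\to J_T(b)$.
\item[(iii)] If plans $s_n$ with margins $b_n$ satisfy $\Pi^n_T(s_n)=\Pi_T^{n\star}+o(\sqrt n)$, then $\int_0^Tgb_n\to\int_0^Tgb_T^\star$ for every continuous $g$ with $g(T)=0$.
\end{enumerate}
\end{thm}

The condition in (i) has a direct meaning. If customers are waiting, a little extra capacity at time $t$ advances one service start. It also advances every later start on the same server, until that server finds the queue empty. The variable $Z_b(t)$ counts these starts, with a credit $\alpha$ if the run passes $T$. An optimal plan keeps the expected count equal to the wage.

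\subsection{A dual problem}

We call a bounded random function $Y$ on $[0,\infty)$ \emph{admissible} if it vanishes after $T$ and, almost everywhere,
\[
Y\ge-\alpha,\qquad Y-\G^*Y\le1 .
\]
Substituting $\zeta-b=X_b-\G X_b^+$ gives
\begin{equation}\label{eq:dual}
J_T(b)-\E\int_0^TY(\zeta-b)=\E\int_0^T\big[(1-Y+\G^*Y)X_b^++(\alpha+Y)X_b^-\big]\ge0 .
\end{equation}
An admissible $Y$ with $\E Y=0$ thus gives a lower bound for all margins at once. The best such bound is exact, also when the wage is perturbed.

\begin{lemma}\label{lem:dual}
Let $g$ be continuous with $|g|\le\min(1,\alpha)/4$. There is an admissible $Y$, determined by $\zeta$, such that $\E Y=g$ on $[0,T]$ and
\[
\E\int_0^TY\zeta=V_T(g):=\inf_b\Big\{J_T(b)+\int_0^Tgb\Big\}.
\]
\end{lemma}

\subsection{Bounds for the queue}

An arbitrary plan may oscillate rapidly or briefly interrupt all servers, and then \eqref{eq:reed} need not describe the queue. We therefore apply the dual bound directly to the queue.

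\begin{lemma}\label{lem:lower}
Let $Y$ be admissible, determined by $\zeta$, and Lipschitz on $[0,\infty)$ with a deterministic constant. Let $s_n$ be plans with margins $b_n$ and $\Pi^n_T(s_n)=O(\sqrt n)$. Then $b_n$ is bounded in $L^1$. If $|\E Y|\le1/2$, or if the $b_n$ are uniformly bounded, then
\[
\liminf_{n\to\infty}\Big(\frac{\Pi^n_T(s_n)}{\sqrt n}+\int_0^Tb_n\,\E Y\Big)\ge\E\int_0^TY\zeta .
\]
\end{lemma}

For the matching upper bound, we delay the arrivals to an infinite-server queue until it fits within the plan.

\begin{lemma}\label{lem:upper}
If $b$ is continuous and $b(0)\ge0$, then $\limsup_n\Pi^n_T(s_b^n)/\sqrt n\le J_T(b)$.
\end{lemma}

\section{Optimization}

From now on $\E B^4<\infty$. The rules considered below have continuous nonnegative margins. By Theorem~\ref{thm:limit}, the optimality gap of such a rule in the queue is $\sqrt n\,(J_T(b)-V_T)+o(\sqrt n)$.

\subsection{The steady-state rule}

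We measure the variation of demand by
\[
\mathcal H_T=\int_0^T\!\!\int_0^t\frac{\big(\sqrt{\lambda(t)}-\sqrt{\lambda(t-v)}\big)^2}{(1+v)^4}\dd v\dd t .
\]

\begin{thm}\label{thm:gap}
There is a constant $C$, depending only on $G$, $\alpha$ and $\lambda_\pm$, such that for every $T$ and every measurable $\lambda$ with values in $[\lambda_-,\lambda_+]$,
\[
\kappa\int_0^T\sqrt\lambda-C\ \le\ V_T\ \le\ J_T(\bs\sqrt m)\ \le\ \kappa\int_0^T\sqrt\lambda+C(1+\mathcal H_T).
\]
\end{thm}

If $\lambda$ equals $\lambda_k$ on the $k$th of a sequence of periods of length at least one, the Cauchy--Schwarz inequality gives $\mathcal H_T\le\frac12\sum_k(\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k})^2$. If $\sqrt\lambda$ is absolutely continuous, it gives $\mathcal H_T\le\frac13\int_0^T((\sqrt\lambda)')^2$.

The gap is quadratic because extra cost arises only when the time-varying system and the stationary one, driven by the same noise, disagree on whether there is a queue. To state this, put
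\[
K_x(t)=\E\big[H(t)\,|X(t)|\,\one\{X(t)X_\star(t)<0\}\big].
\]
For $P$-periodic $f$ and $b$ and input $x=\zeta_f-b$, also put $\bar J(f,b)=P^{-1}\int_0^P(\E X^++\alpha b)$.

\begin{lemma}\label{lem:identity}
If $x=\zeta-b$ is regular, then $J_T(b)\le\kappa\int_0^T\sqrt\lambda+\int_0^TK_x+C$, with $C=C(C_0,G,\alpha)$. If $x=\zeta_f-b$ is regular and $f,b$ are $P$-periodic, then
\[
\bar J(f,b)=\frac1P\int_0^P(\kappa f+K_x).
\]
\end{lemma}

Write $L_\star e=L_{x_\star}e(0)$ and
\begin{equation}\label{eq:palm}
\E^\circ[F]=\lim_{h\downarrow0}\frac1{2h}\E\big[H(0)F\,;\,|X_\star(0)|<h\big].
\end{equation}
We say that a perturbation has \emph{linear growth} if $\|e(u)\|_2\le C(1+|u|)$.

\begin{lemma}\label{lem:local}
Let $1/C_0\le c\le C_0$.
\begin{enumerate}
\item[(i)] If $x=cx_\star+e$ is regular, then $K_x(t)\le C[e]_t^2$, with $C=C(C_0,G,\alpha)$.
\item[(ii)] If $e,e'$ have linear growth, then $\E^\circ[L_\star e\,L_\star e']$ exists and is finite. Moreover, $\E^\circ[(L_\star1)^2]>0$.
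\item[(iii)] Let $x_\nu=cx_\star+\eps_\nu e_\nu$ be regular and let $e_\nu$ have linear growth, both uniformly in $\nu$. Suppose that $0<\eps_\nu\to0$ and that $e_\nu(u)\to e(u)$ in $L^2$ for every $u$, where $e$ is a perturbation. Then
\[
K_{x_\nu}(0)/\eps_\nu^2\to\E^\circ[(L_\star e)^2]/(2c).
\]
\end{enumerate}
\end{lemma}

\subsection{The corrected rule}

The perturbation $e_1(u)=\zeta_{\rm id}(u)-\bs u$, with ${\rm id}(a)=a$, represents a linear trend in $\sqrt\lambda$ and in the margin. Put $D_0=L_\star1$, $D_1=L_\star e_1$, and
\begin{equation}\label{eq:lag}
A(\ell)=\tfrac12\E^\circ\big[(D_1+\bs\ell D_0)^2\big],\qquad \ell^\star=-\frac{\E^\circ[D_0D_1]}{\bs\,\E^\circ[D_0^2]} .
\end{equation}
The function $A$ is a strictly convex quadratic with minimizer $\ell^\star$. It depends only on $G$ and $\alpha$.

\begin{thm}\label{thm:lag}
Let $\lambda(t)=\sigma(t/P)^2$, where $\sigma$ is positive, continuously differentiable and has period one. Put $\mathcal I=\int_0^1(\sigma')^2/\sigma$. The following hold as $P\to\infty$.
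\begin{enumerate}
\item[(i)] For each fixed $\ell\in\R$, the margin $b(t)=\bs\sqrt{\lambda(t-\ell)}$ satisfies
\[
\lim_{T\to\infty}\frac{J_T(b)}T=\kappa\int_0^1\sigma+\frac{A(\ell)\,\mathcal I}{P^2}+o(P^{-2}).
\]
The same expansion holds for $b=\bs\sqrt m$, with $\ell=\ell_0:=\E B^2/2$.
\item[(ii)] Both $\liminf_TV_T/T$ and $\limsup_TV_T/T$ equal
\[
\kappa\int_0^1\sigma+\frac{A(\ell^\star)\,\mathcal I}{P^2}+o(P^{-2}).
\]
\end{enumerate}
\end{thm}

Hence no deterministic plan improves on \eqref{eq:rule} at order $P^{-2}$. The term $A(\ell^\star)\mathcal I/P^2$ is the unavoidable cost of time variation. Offered-load staffing pays a further $\frac12(\bs)^2\E^\circ[D_0^2](\ell^\star-\ell_0)^2\,\mathcal I/P^2$.

\section{Exponential service times}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

\begin{prop}\label{prop:exp}
Let $B$ be exponential, and write $\beta=\bs$,
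\[
p=\frac{\beta\Phi(\beta)}{\varphi(\beta)+\beta\Phi(\beta)},\qquad
\vartheta=\frac{(1-p)^2}{\varphi(\beta)}\int_{-\infty}^\beta\frac{\Phi(y)^2}{\varphi(y)}\dd y .
\]
Then $\beta\vartheta<p$ and
\begin{equation}\label{eq:explag}
\ell^\star=1+\frac{4+2p+p^2+(1+2p)\beta^2-\vartheta\beta^3}{\beta^2\,(2+2p+2p^2+3p\beta^2+\beta^4)} .
\end{equation}
In particular, $\ell^\star>\ell_0=1$ for every $\alpha$.
\end{prop}

Here $p$ is the steady-state probability of immediate service. For nonconstant $\sigma$, the long-run gap of offered-load staffing is thus exactly of order $P^{-2}$, so the quadratic order in Theorem~\ref{thm:gap} cannot be improved. At $\beta=1$ the formula gives a lag of about two mean service times, twice that of the offered load. The lag tends to $1$ as $\beta\to\infty$ and grows like $2/\beta^2$ as $\beta\downarrow0$. The corrected rule therefore departs most from the offered load when servers are expensive, which is also where the correction in \cite{MZ} proved most useful.

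\section{Conclusion \& further research}

For large systems, the choice of a time-varying staffing plan reduces to a convex program. Steady-state staffing at the offered load solves this program up to a boundary term and an error quadratic in the variation of demand. For slowly varying periodic demand, the best correction is a fixed delay of the safety staffing.

Our limits are iterated, and we obtain no rate in $n$. Bounds uniform in both $n$ and $T$ would show how large a system must be for the correction to matter. Abandonment is a second open direction, since it can destroy the monotonicity of \eqref{eq:reed} that our proofs use throughout.

\appendix
\section{Proofs of Section 2}

\subsection{Proof of Lemma \ref{lem:sand}}

Since $(y')^+-y^+\le\one\{y'>0\}(y'-y)$, the differences $\Delta_j=X'^{[j]}-X^{[j]}$ satisfy
\[
\Delta_j\le e+\G\big(\one\{X'^{[j-1]}>0\}\Delta_{j-1}\big).
\]
Iterating gives
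\[
\Delta_j(t)\le\ES\sum_{k=0}^je(t-S_k)\prod_{i=1}^k\one\{X'^{[j-i]}(t-S_i)>0\}.
\]
The product increases to $\one\{\tau_{x'}(t)>k\}$ as $j\to\infty$. Monotone or dominated convergence yields the upper bound. Interchanging $x$ and $x'$ yields the lower bound.\qed

\subsection{Proof of Lemma \ref{lem:mom}}

Put $\delta=1/(2C_0)$. If $x$ vanishes on $(-\infty,0)$, we may set it to $-2\delta$ there without changing $X^+$ or $\tau_x$.

The number of renewal epochs in an interval of length one has all moments, uniformly in the interval. As $r$ is nonincreasing and integrable on $[0,\infty)$, the identically distributed variables $R_i=\sum_{j\ge i}r(S_j-S_i)$ have all moments. Given the epochs, $\Sigma_k=\sum_{i<k}\zeta_f(t-S_i)$ is centered Gaussian with variance at most $2C_0^2\sum_{i<k}R_i$. Thus $\|\Sigma_k\|_p\le C_p\sqrt k$ for every $p$. Markov's inequality and summation over $k$ show that $\sup_k(\Sigma_k-k\delta)^+$ has all moments.

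Let $\bar X$ have input $x+\delta$. By induction on the iterates,
\[
x(t)\le X(t)\le\bar X(t)\le\ES\sup_{k\ge1}\sum_{i<k}(x+\delta)(t-S_i).
\]
The sum is at most $\Sigma_k-k\delta$ plus a constant times the number of epochs in the exceptional interval. So $X(t)$ and $\bar X(t)$ have bounded moments.

By Lemma~\ref{lem:sand}, $\varrho(t):=\ES\tau_x(t)\le(\bar X-X)(t)/\delta$, so $\varrho$ has bounded moments too. Write $\tau=\tau_x(t)$. The renewal property, H\"older's inequality and the independence of $S_k$ and $W$ give
\[
k\PP(\tau>2k)\le\E(\tau-k)^+=\E[\varrho(t-S_k);\tau>k]\le C\,\PP(\tau>k)^{1-1/p}.
\]
Hence $\PP(\tau>k)\le Mk^{-p}$ implies $\PP(\tau>2k)\le M(2k)^{-p}$ once $M^{1/p}\ge2^pC$. Induction over powers of two proves the tail bound.

Finally, apply the Cauchy--Schwarz inequality under $\ES$, and then H\"older's and Minkowski's inequalities. As $e(u)$ is Gaussian, the $k$th term of $D(t)$ has $L^p$ norm at most
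\[
C\,\PP(\tau_x\vee\tau_{x'}>k)^{1/(2p)}\,\E[e(t-S_k)^2]^{1/2}.
\]
The last factor is at most $(1+k)^3[e]_t$, and the tail bound makes the series converge.\qed

\subsection{Proof of Lemma \ref{lem:stat}}\label{app:xi}

Let $\xi=\zeta_1(0)$, a standard normal variable. Decompose $W$ into its component along $\xi$ and an independent remainder $W^\perp$. With $W^\perp$ fixed, we regard all random variables as functions of $\xi\in\R$. For $f\ge0$, the variable $\zeta_f(u)$ is affine in $\xi$ with nonnegative slope, and for $f=1$ the slope is $r(u)$. Solutions of \eqref{eq:reed} are therefore convex and nondecreasing in $\xi$. If one of their values is finite almost surely, then almost surely it is finite and continuous for all $\xi$. Since $r(0)=1$, the variable $X^\beta(0)$ has slope at least one. When finite, it thus has full support and a density bounded by one.

If $\E X^\beta(0)^+<\infty$, taking expectations in \eqref{eq:reed} gives $\beta=\E X^\beta(0)^->0$. Conversely, $J_\infty$ is finite for $\beta>0$ by Lemma~\ref{lem:mom}. By Lemma~\ref{lem:sand}, it has the subgradient $\alpha-z(\beta)$, where
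\[
z(\beta)=\sum_{k\ge0}\PP\big(X^\beta(-S_i)>0,\ 0\le i\le k\big).
\]
The variable $X^\beta(u)$ is convex in $\beta$ and has no atoms, so $z$ is continuous by dominated convergence. For $\beta'>\beta$ we have $X^{\beta'}\le X^\beta-(\beta'-\beta)$. Hence $z$ is strictly decreasing and $z(\infty)=0$. Also $\PP(X^\beta(0)\le0)\le\eta+\beta/\eta$ for every $\eta>0$, so $z(0+)=\infty$. The unique minimizer is thus the root of $z=\alpha$.

Shifting time by $S_k$ and reversing the increments shows that the probabilities defining $z$ do not change if $-S_i$ is replaced by $S_i$. This gives $\E Z_\star=\alpha$ and, with Lemma~\ref{lem:mom}, the moments of $H$. The identity $H=1+\G^*Z_\star$ follows by conditioning on $S_1$.

Let $\int k\dd W$ be the projection of $Z_\star(0)$ on the linear functionals of $W$. Then \eqref{eq:kernel} holds with $w(v)=\int_{z>v}k(-v,z)G({\rm d}z)$, and
\[
\int_v^\infty|w|\le\|Z_\star(0)\|_2\sqrt{r(v)}\le C(1+v)^{-3/2}.
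\]
By stationarity,
\[
\E[Z_\star x_\star]=\E[Z_\star(X_\star-\G X_\star^+)]=\E[X_\star^+(H-\G^*Z_\star)]=\E X_\star^+ .
\]
Hence $\int w=\E[Z_\star\zeta_1]=\E X_\star^++\alpha\bs=\kappa$.\qed

\section{Proofs of Section 3}

Time integrals in this appendix are over $[0,T]$, and constants may depend on $T$.

\subsection{Proof of Lemma \ref{lem:dual}}

Let $\mathcal C(x)$ denote the pathwise cost \eqref{eq:convex}. It is sublinear, and since $\|x\|_1\le2\|X\|_1$,
\begin{equation}\label{eq:coercive}
\tfrac12\min(1,\alpha)\|x\|_1\le\mathcal C(x)\le C\|x\|_1 .
\end{equation}
Hence $F(x)=\inf_b\{\E\,\mathcal C(x-b)+\int gb\}$ is finite and sublinear on the space of integrable random functions determined by $\zeta$, and $F(x)\le C\E\|x\|_1$. The Hahn--Banach theorem gives a bounded $Y$ with $\E\int Yx\le F(x)$ for all $x$, and with equality at $x=\zeta$. Extend $Y$ by zero after $T$.

For deterministic $x$ we have $F(x)\le\int gx$, so $\E Y=g$. For $x=X-\G X^+$ with arbitrary integrable $X$, we have $F(x)\le\E\int(X^++\alpha X^-)$. Taking first $X\ge0$ and then $X\le0$ shows that $Y$ is admissible.\qed

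\subsection{Proof of Lemma \ref{lem:lower}}

Customer $j$ arrives at time $a_j$, has service time $B_j$, and has waited $d_j(u)$ by time $u$. Put $t_j=a_j+B_j$, and let $N_\infty(t)=\#\{j:a_j\le t<t_j\}$. For $t\le T$,
\begin{equation}\label{eq:delay}
N(t)-N_\infty(t)=\sum_j\one\{t_j\le t<t_j+d_j(T)\}.
\end{equation}
Thus $0\le\int(N-N_\infty)\le\int Q$, and $\sqrt n\|b_n\|_1\le\E\int(2Q+I)=O(\sqrt n)$.

The process $N_\infty$ is the difference of two Poisson processes with intensities at most $n\lambda_+$. Hence $\zeta^n=(N_\infty-nm)/\sqrt n$ is tight with continuous limits, and its finite-dimensional laws converge to those of $\zeta$. By Skorokhod's theorem we may realize all systems on one space so that $\zeta^n\to\zeta$ uniformly, almost surely. Bounded second moments give $\E\|\zeta^n-\zeta\|_1\to0$.

Let $\mathcal Q(u)$ be the set of waiting customers. By \eqref{eq:delay}, $\int Y(N-N_\infty)=\int\sum_{j\in\mathcal Q(u)}Y(t_j+d_j(u))\dd u$. Since $Y\ge-\alpha$,
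\begin{equation}\label{eq:path}
\sqrt n\int Y(\zeta^n-b_n)\le\int(Q+\alpha I+R),\qquad R(u)=\sum_{j\in\mathcal Q(u)}\big[Y(u)-Y(t_j+d_j(u))-1\big].
\end{equation}
It remains to bound $R$.

\emph{A likely event.} The paths of $Y$ and their left shifts lie in a class $\mathcal F$ of uniformly bounded, uniformly Lipschitz functions that vanish on $[T,\infty)$. This class is compact in the supremum norm. Fix $\eta\in(0,1/8)$, choose $\theta\in(0,\eta)$ with $G(\theta)\le\eta$, and put $\eps=\lambda_-\theta/8$. Let $\mathcal E_n$ be the event that the following hold on $[0,T]$.
\begin{enumerate}
\item[(a)] $\int Q\le n^{3/4}$ and $\sup|N_\infty-nm|\le n^{7/8}$.
\item[(b)] Each interval of length at most $n^{-1/8}$ contains at most $2\lambda_+n^{7/8}$ of the $t_j$.
\item[(c)] Each interval of length $\theta$ contains at least $4\eps n$ arrivals with $B_j>\theta$.
\item[(d)] For every block of $k$ consecutive customers and every $f\in\mathcal F\cup\{\one_{(0,\theta]}\}$, we have $|\sum_jf(B_j)-k\E f(B)|\le\eta k+n^{1/4}$.
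\end{enumerate}
Then $\PP(\mathcal E_n)\to1$. For (a)--(c), use Markov's inequality and Poisson tail bounds. For (d), use Hoeffding's inequality, a finite net of $\mathcal F$, and a union bound over $O(n^2)$ blocks. On $\mathcal E_n$ at most $n^{7/8}$ customers wait longer than $n^{-1/8}$. So \eqref{eq:delay} and (b) give $N-N_\infty\le Cn^{7/8}$.

Let $\mathcal D_n=\{u:nm(u)-s_n(u)>\eps n\}$. Its measure is $O(n^{-1/2})$. It is eventually empty if the $b_n$ are uniformly bounded.

\emph{Times outside $\mathcal D_n$.} On $\mathcal E_n$ we have $Q(u)\le2\eps n$ for large $n$. The queue consists of the latest arrivals still present, so by (c) all its members arrived after $u-\theta$. Consider the block of $k$ customers from the first one in the queue to the latest arrival. Those who are not in the queue have left, and so have $B_j\le\theta$. By (d) there are at most $2\eta k+n^{1/4}$ of them, whence $k\le2Q(u)+2n^{1/4}$. For $j\in\mathcal Q(u)$, the time $t_j+d_j(u)$ is within $\theta$ of $u+B_j$. Applying (d) to $f=Y(u+\cdot)$ gives
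\[
R(u)\le k\,[Y(u)-\G^*Y(u)-1]+C(\eta k+n^{1/4})\le C'(\eta Q(u)+n^{1/4}),
\]
with $C'$ independent of $\eta$.

\emph{Times in $\mathcal D_n$.} Let $\mathcal Q_\infty(u)$ consist of the customers counted by $N_\infty(u)$, except the first $s_n(u)$. Adding a customer to the system adds at most one member to such a set and removes none. On $\mathcal E_n$, therefore, $R(u)=R_Y(u)+O(n^{7/8})$, where
\[
R_f(u)=\sum_{j\in\mathcal Q_\infty(u)}[f(u)-f(t_j)-1].
\]
The Poincar\'e inequality for Poisson processes \cite[Ch.~18]{LP} bounds the variance of a functional by the mean squared effect of adding a point, integrated against the intensity. It gives ${\rm Var}\,R_f(u)\le Cn$ for each $f\in\mathcal F$. Finite nets then give $\E\sup_f|R_f(u)-\E R_f(u)|=o(n)$, uniformly in $u$.

Up to $o(n)$ in $L^1$, we may thus replace $R_Y(u)$ by $\int[Y(u)-Y(t)-1]\,\nu_u({\rm d}t)$, where $\nu_u$ is a deterministic measure of mass at most $n\lambda_+$. This variable is $O(n)$, and its mean is nonpositive because $|\E Y|\le1/2$. So $\E[R(u);\mathcal E_n]\le o(n)$, uniformly on $\mathcal D_n$.

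The two cases give $\E[\int R;\mathcal E_n]\le(C\eta+o(1))\sqrt n$. Take expectations in \eqref{eq:path} on $\mathcal E_n$, let $n\to\infty$, and then let $\eta\to0$.\qed

\subsection{Proof of Lemma \ref{lem:upper}}

By \eqref{eq:delay},
\[
\int(Q+\alpha I)=\alpha\int(s-N_\infty)+\Gamma_n,\qquad \Gamma_n=\sum_j\int_0^{d_j(T)}\big(1+\alpha\one\{t_j+v>T\}\big)\dd v .
\]
For $s=s^n_b$ the first term has mean $\alpha\sqrt n\int b+o(\sqrt n)$. By \eqref{eq:convex}, it suffices to show that $\limsup\E\Gamma_n/\sqrt n\le\E\int X_b^+h_T$.

\emph{Comparison.} Suppose that times $\tilde a_j\ge a_j$ are nondecreasing in $j$ and that
\begin{equation}\label{eq:fits}
\tilde N(t):=\#\{j:\tilde a_j\le t<\tilde a_j+B_j\}\le s(t),\qquad t\le T.
\end{equation}
Then customer $j$ does not wait during $[\tilde a_j,T]$. Indeed, by induction every earlier customer present at $t\in[\tilde a_j,\tilde a_j+B_j)$ is counted by $\tilde N(t)$, as is $j$. So $j$ is served whenever present in this interval, and has left by its end. Hence $\Gamma_n\le\tilde\Gamma_n$, where $\tilde\Gamma_n$ is obtained by replacing $d_j(T)$ with $\tilde a_j\wedge T-a_j$.

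\emph{Delayed arrivals.} Let $q\ge0$ be deterministic and Lipschitz on $[0,T]$ with constant at most $\lambda_-\sqrt n$, and zero before time $0$. Put
\[
\Lambda(t)=\int_0^t\lambda,\qquad q_n=\min(q,\sqrt n\Lambda),\qquad \tilde\Lambda=\Lambda-q_n/\sqrt n .
\]
Let $\tilde a_j=\inf\{t\le T:\tilde\Lambda(t)\ge\Lambda(a_j)\}$, with $\inf\emptyset=\infty$. These times form a Poisson process with mean function $n\tilde\Lambda$ and intensity at most $2n\lambda_+$. Each delay is at most $\|q\|_\infty/(\lambda_-\sqrt n)$. Therefore
\[
\E\tilde N=nm-\sqrt n(q_n-\G q_n),\qquad \E\tilde\Gamma_n=\sqrt n\int q_nh_T,\qquad {\rm Var}\,\tilde\Gamma_n\le C\|q\|_\infty^2 .
\]
Put $\tilde\zeta^n=(\tilde N-\E\tilde N)/\sqrt n$. Since $\tilde N(t)=0$ whenever $q_n(t)<q(t)$, condition \eqref{eq:fits} holds if
\begin{equation}\label{eq:super}
\tilde\zeta^n-b+\G q\le q .
\end{equation}
For fixed $q$, the process $\tilde\zeta^n$ is tight with continuous limits, for the same reason as $\zeta^n$. Also ${\rm Var}(\tilde N(t)-N_\infty(t))\le2\sqrt n\|q\|_\infty$. So $\tilde\zeta^n\to\zeta$ uniformly, in probability.

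Since $\zeta-b$ is continuous and nonpositive at $0$, the function $X_b^+$ is continuous. For $\eta>0$, the function $q=X_b^++\eta e^t$ satisfies $\zeta-b+\G q\le q-\eta(1-\E e^{-B})$. Approximate it uniformly from a fixed countable family of nonnegative Lipschitz functions. Finitely many members suffice outside an event of arbitrarily small probability. It follows that $(\Gamma_n/\sqrt n-\int X_b^+h_T)^+\to0$ in probability.

\emph{Uniform integrability.} Take $q=Ke^t$ with $K$ large and $K\le c\sqrt n$, for a small fixed $c$. By Doob's inequality, \eqref{eq:super} fails with probability at most $C/K^2$. The moments of $\tilde\Gamma_n$ then give $\PP(\Gamma_n>y\sqrt n)\le C/y^2$ for $y\le c\sqrt n$. As $\Gamma_n$ is at most $(1+\alpha)T$ times the number of arrivals, Chebyshev's inequality extends the bound to all $y$, with a larger $C$. So $\Gamma_n/\sqrt n$ is uniformly integrable.\qed

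\subsection{Proof of Theorem \ref{thm:limit}}

(i) Take $Y$ from Lemma~\ref{lem:dual} with $g=0$, so that \eqref{eq:dual} equals $J_T(b)-V_T$. The coefficients of $X_b^+$ and $X_b^-$ in \eqref{eq:dual} are nonnegative and bounded, with means $1$ and $\alpha$. Let $\bar X_b$ be the solution with the deterministic input $-b$. By \eqref{eq:crude}, $|X_b-\bar X_b|\le C\|\zeta\|_\infty$. Restricting \eqref{eq:dual} to the event $C\|\zeta\|_\infty\le K$, for a large fixed $K$, gives
\[
J_T(b)-V_T\ge\tfrac12\min(1,\alpha)\int(|\bar X_b|-K)^+ .
\]
Since $b=\G\bar X_b^+-\bar X_b$, every minimizing sequence approaches the set $\{|b|\le2K\}$ in $L^1$. This set is weakly compact, and $J_T$ is convex and continuous. Hence minimizers exist and are bounded. Every minimizing sequence has weak limit points, and all of them are minimizers.

For bounded $b$ and $t>0$, the variable $X_b(t)$ has full support and no atoms. This follows by varying $\zeta(t)$ as in Appendix~\ref{app:xi}. If $b$ is optimal, \eqref{eq:dual} forces $Y=-\alpha$ where $X_b<0$, and $Y=1+\G^*Y>-\alpha$ where $X_b>0$. So $Z_b=Y+\alpha$, which has mean $\alpha$. Conversely, $Z_b-\alpha$ is always admissible and gives equality in \eqref{eq:dual}. If its mean is zero, then $b$ is optimal.

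The same argument shows that two minimizers $b,b'$ satisfy $X_bX_{b'}\ge0$ almost everywhere. Suppose they differ, and let $t_0$ be the essential infimum of the times at which they do. Choose $\eta>0$ with $G(\eta)\le1/4$ and $t_0+\eta\le T$. Let $d>0$ be the essential supremum of $|b-b'|$ on $[t_0,t_0+\eta]$. On this interval, \eqref{eq:reed} gives $|X_b-X_{b'}|\le4d/3$, and then $|X_b-X_{b'}+b-b'|\le d/3$. After possibly interchanging $b$ and $b'$, we get $X_b-X_{b'}>d/3$ on a deterministic set of times of positive measure. At those times $\PP(0<X_b(t)<d/3)>0$, a contradiction.

(ii) For admissible $Y$, the average $Y_h(t)=h^{-1}\int_0^hY(t+v)\dd v$ is admissible and Lipschitz, and $Y_h\to Y$ in $L^1$. Apply Lemma~\ref{lem:lower} to $Y_h$ and let $h\to0$. With $Y$ as in (i), this gives $\liminf\Pi_T^{n\star}/\sqrt n\ge V_T$. With $Y=Z_b-\alpha$, it gives $\liminf\Pi^n_T(s^n_b)/\sqrt n\ge J_T(b)$. Lemma~\ref{lem:upper} supplies both upper bounds, since continuous functions with $b(0)\ge0$ are dense in $L^1$.

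(iii) For small $\eps>0$, apply the same argument to the $Y$ that Lemma~\ref{lem:dual} associates with $\eps g$. As $\E Y_h\to\eps g$ uniformly, we obtain $\eps\liminf\int gb_n\ge V_T(\eps g)-V_T$. Let $b^\eps$ attain $V_T(\eps g)$ within $\eps^2$. Then $\liminf\int gb_n\ge\int gb^\eps-\eps$. By \eqref{eq:coercive}, the $b^\eps$ are bounded in $L^1$, so $J_T(b^\eps)\to V_T$ as $\eps\to0$. By (i), they converge weakly to $b_T^\star$. Repeating the argument with $-g$ completes the proof.\qed

\section{Proofs of Section 4}

\subsection{Proof of Lemma \ref{lem:identity}}

Let $\psi=X^+-\one\{X_\star>0\}X$. Since $X_\star$ has no atoms, $K_x=\E[H\psi]$. From $H=1+\G^*Z_\star$ and \eqref{eq:reed},
\[
X^+=Z_\star x+H\psi+\big(Z_\star\,\G X^+-X^+\,\G^*Z_\star\big).
\]
In the periodic case, the expectation of the last bracket integrates to zero over a period. The claim follows from $\E Z_\star=\alpha$ and \eqref{eq:kernel}.

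In the finite-horizon case, $X^+$ vanishes before time $0$, so the bracket has a nonpositive integral over $[0,T]$. By \eqref{eq:kernel},
\begin{equation}\label{eq:psa}
\Big|\int_0^T\E[Z_\star\zeta]-\kappa\int_0^T\sqrt\lambda\,\Big|\le C .
\end{equation}
By \eqref{eq:convex} and Lemma~\ref{lem:mom}, $J_T(b)$ differs from $\int_0^T(\E X^++\alpha b)$ by at most a constant.\qed

\subsection{Proof of Lemma \ref{lem:local}}

By shifting time we may take $t=0$, and we omit this argument. We vary $\xi$ as in Appendix~\ref{app:xi}. Let $\xi^\circ$, a function of $W^\perp$, be the root of $X_\star=0$. Then $|X_\star|\ge|\xi-\xi^\circ|$.

Call $F\ge0$ \emph{almost increasing} if $F(\xi)\le CF(\xi')$ whenever $\xi\le\xi'\le\xi+2$. The variables $H$, $\tau_x$ and $\tau_\star:=\tau_{x_\star}$ are nondecreasing in $\xi$. The slope of a perturbation $e(u)$ is at most $\|e(u)\|_2$ in absolute value. So $\bar e(u)$ and the variable $D$ of Lemma~\ref{lem:mom} are almost increasing, with constant $3$. If $F$ and $F'$ are almost increasing, then
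\begin{equation}\label{eq:anti}
\int F\,\one\{|\xi-\xi^\circ|\le F'\}\,\varphi(\xi)\dd\xi\le C\int e^{2|\xi|}FF'\,\varphi(\xi)\dd\xi .
\end{equation}
To see this, bound $F$ and $F'$ on $[j,j+1]$ by multiples of their values at $j+1$, and integrate the indicator. Then compare with the values on $[j+1,j+2]$, using $\varphi(\xi)\le e^{2|\xi'|}\varphi(\xi')$ for $|\xi-\xi'|\le2$.

(i) Form $D$ from $x$, $cx_\star$ and $e$. By Lemma~\ref{lem:sand}, $|X-cX_\star|\le D$. Hence
\begin{equation}\label{eq:psi}
\psi\le D\,\one\{c|\xi-\xi^\circ|\le D\}.
\end{equation}
By \eqref{eq:anti} and H\"older's inequality, $K_x\le C\E[e^{2|\xi|}HD^2]\le C[e]_0^2$.

(ii) We first show that, for each $u\ne0$, almost surely $X_\star(u)\ne0$ at $\xi=\xi^\circ$. For $u_1<u_2$, the noise on $\{a\le u_1\}$ determines $X_\star(u_1)$. Varying the independent variable $W\{u_1<a\le u_2<a+z\}$ shows that $X_\star(u_2)$ has a bounded conditional density. So
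\[
\PP(|X_\star(0)|<h,\ |X_\star(u)|<\eta)\le C_uh\eta .
\]
Divide by $h$ and let $h\downarrow0$. Let $M$ be the Lipschitz constant of $X_\star(0)$ on $[\xi^\circ-1,\xi^\circ+1]$. Fatou's lemma gives $\E[\varphi(\xi^\circ)/M;\,X_\star(u)=0\text{ at }\xi^\circ]\le C_u\eta$. As $\eta$ is arbitrary, the claim follows.

By Fubini's theorem, almost surely none of the values $X_\star(\pm S_k)$, $k\ge1$, vanishes at $\xi^\circ$. So $\tau_\star$ and its forward analogue are constant near $\xi^\circ$. Dominated convergence, with the values at a larger $\xi$ as a bound, shows that $H$ and $L_\star e$ are continuous at $\xi^\circ$. The same holds for $L_\star r$. By Lemma~\ref{lem:sand}, $X_\star$ has derivative $L_\star r\ge1$ at $\xi^\circ$. For $F=L_\star e\,L_\star e'$ we conclude that
\begin{equation}\label{eq:disint}
\E^\circ[F]=\E\Big[\Big(\frac{\varphi HF}{L_\star r}\Big)(\xi^\circ)\Big].
\end{equation}
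Here $H|F|$ has an almost increasing majorant with all moments, so \eqref{eq:anti} with $F'=h$ justifies taking the limit under the expectation. This proves (ii).

(iii) Fix $y\ne0$ and put $\xi_\nu=\xi^\circ+\eps_\nu y$. By Lemma~\ref{lem:mom}, $X_\nu(-S_k)\to cX_\star(-S_k)$ in probability for each $k$. These are monotone functions of $\xi$ with a continuous limit, so the convergence is locally uniform in $\xi$. By the proof of (ii), the probability that $\tau_{x_\nu}\ne\tau_\star$ at $\xi_\nu$ tends to zero. Now
\[
|L_{x_\nu}e_\nu-L_\star e_\nu|^2\le M_\nu\,\ES\one\{\tau_{x_\nu}\ne\tau_\star\},\qquad M_\nu=\ES\Big(\sum_{k<\tau_{x_\nu}\vee\tau_\star}\bar e_\nu(-S_k)\Big)^2 .
\]
The tail bound of Lemma~\ref{lem:mom} and $\|\bar e_\nu(-S_k)\|_4\le C(1+k)$ show that $\E M_\nu$ is bounded. As $M_\nu$ is almost increasing, its supremum over any bounded range of $\xi$ is tight. Likewise, $[e_\nu-e]_0\to0$ implies that $L_\star(e_\nu-e)\to0$ in probability, locally uniformly in $\xi$. Lemma~\ref{lem:sand} therefore gives, in probability,
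\[
X_\nu(\xi_\nu)/\eps_\nu\to\Xi(y):=(cyL_\star r+L_\star e)(\xi^\circ).
\]

A change of variables gives
\[
\frac{K_{x_\nu}}{\eps_\nu^2}=\E\int\frac{(\varphi H\psi_\nu)(\xi^\circ+\eps_\nu y)}{\eps_\nu}\dd y .
\]
The integrand converges in probability to $(\varphi H)(\xi^\circ)\,(\Xi(y)^+-\one\{y>0\}\Xi(y))$. The integral of the last factor over $y$ is $(L_\star e)^2/(2cL_\star r)$, evaluated at $\xi^\circ$.

To exchange limit and integral, form $D_\nu$ from $x_\nu$, $cx_\star$ and $e_\nu$. By \eqref{eq:psi}, the part of the integrand with $H+D_\nu\le M$ is bounded by $M^2$ and supported in $|y|\le M/c$. By \eqref{eq:anti}, the remaining part has integral at most
\[
CM^{-1}\E\big[e^{2|\xi|}HD_\nu^2(H+D_\nu)\big]\le C'/M .
\]
Vitali's theorem and \eqref{eq:disint} complete the proof.\qed

\subsection{Proof of Theorem \ref{thm:gap}}

\emph{Lower bound.} Define
\[
Z_T(t)=\sum_{k\ge0}\ES\one\{X_\star(t+S_i)>0\text{ for }0\le i\le k,\ t+S_k\le T\}.
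\]
This function is bounded on $[0,\infty)$, vanishes after $T$, and satisfies $Z_T-\G^*Z_T\le1$. By stationarity, $\E Z_T$ is nonincreasing and at most $\alpha$. So $Y=Z_T-\E Z_T$ is admissible, and \eqref{eq:dual} gives $V_T\ge\E\int_0^TZ_T\zeta$.

Since $\PP(S_k>v)\le Ck^4(1+v)^{-4}$,
\[
\|Z_\star(t)-Z_T(t)\|_2\le\sum_{k\ge1}\PP(\tau_\star>k)^{1/8}\,\PP(S_k>T-t)^{3/8}\le C(1+T-t)^{-3/2}.
\]
The lower bound now follows from \eqref{eq:psa}.

\emph{Upper bound.} Let $f=\sqrt\lambda\,\one_{[0,\infty)}$. The input $x=\zeta-\bs\sqrt m$ is regular, because $m\ge\lambda_-\int_0^1\bar G$ on $[1,\infty)$. Fix $t\ge0$, and put $c=f(t)$ and $e=x-cx_\star$. The variance of $e(u)$ is $\int_0^\infty(f(u-v)-c)^2\bar G(v)\dd v$. By Minkowski's inequality, this also bounds $(\sqrt{m(u)}-c)^2$. Hence
\begin{align*}
[e]_t^2&\le C\int_0^\infty(f(t-v)-f(t))^2\sum_{k\ge0}\frac{\PP(S_k\le v<S_{k+1})}{(1+k)^6}\dd v\\
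&\le C\int_0^\infty\frac{(f(t-v)-f(t))^2}{(1+v)^4}\dd v .
\end{align*}
The integral of the last expression over $t\in[0,T]$ is at most $C(1+\mathcal H_T)$. Apply Lemmas~\ref{lem:identity} and~\ref{lem:local}(i).\qed

\subsection{Proof of Theorem \ref{thm:lag}}

Put $f=\sigma(\cdot/P)$ on all of $\R$.

(i) Let $\hat b=\bs f(\cdot-\ell)$, or, for the offered-load rule, $\hat b(t)=\bs(\int_0^\infty f(t-v)^2\bar G(v)\dd v)^{1/2}$. The difference between the inputs $\zeta-b$ and $x=\zeta_f-\hat b$ is bounded in $L^2$ and tends to zero as $t\to\infty$. By Lemma~\ref{lem:mom}, \eqref{eq:convex} and Lemma~\ref{lem:identity},
\[
\lim_T\frac{J_T(b)}T=\bar J(f,\hat b)=\kappa\int_0^1\sigma+\int_0^1K_x(P\theta)\dd\theta .
\]
Shift time $P\theta$ to the origin. The perturbations $P(x-\sigma(\theta)x_\star)$ have linear growth, uniformly in $P$ and $\theta$. They converge in $L^2$, at each time, to $\sigma'(\theta)(e_1+\bs\ell)$. For the offered-load rule, $\ell$ is replaced by $\int_0^\infty v\bar G(v)\dd v=\ell_0$. By Lemma~\ref{lem:local}, $P^2K_x(P\theta)$ is bounded and tends to $A(\ell)\sigma'(\theta)^2/\sigma(\theta)$. This proves (i).

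(ii) The upper bound follows from (i). For the lower bound, let $v_P=\liminf_TV_T/T$, which is bounded in $P$ by Theorem~\ref{thm:gap}. Fix a smooth probability density $\chi$ supported in $[0,\eta]$, with $\eta<1$, and put $\tilde\sigma=\sigma*\chi$ and $\tilde f=\tilde\sigma(\cdot/P)$.

\emph{Step 1: smoothing an optimal margin.} We construct functions $g_P$ of period one, such that $g_P$, $g_P'$ and the Lipschitz constant of $g_P'$ are bounded uniformly in $P$, and
\begin{equation}\label{eq:smooth}
v_P\ge\bar J(\tilde f,g_P(\cdot/P)).
\end{equation}
As $V_T$ is nondecreasing, we can let $T\to\infty$ through multiples of $P$ with $V_T/T\to v_P$. Let $q$ and $\iota$ be the positive and negative parts of $X_{b_T^\star}$ on $[0,T]$, and zero elsewhere. Put $\hat b=\E(\iota-q+\G q)$. Then $\int_\R\hat b=\int_\R\E\iota$ and $\int_\R|\hat b|\le CV_T$. On $\R$ we have
\begin{equation}\label{eq:ext}
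q-\iota-\G q=\zeta_f\one_{[0,T]}-\hat b+\rho,
\end{equation}
where $\rho=0$ before time $0$, $\rho=\zeta-\zeta_f$ on $[0,T]$, and $\rho=-\G(q-\E q)$ after $T$.

By \eqref{eq:crude}, $q(t)$ is Lipschitz under $L^2$ shifts of $W$. Its squared Lipschitz constant is at most
\[
{\rm Var}\Big(\ES\sum_k\zeta(t-S_k)\Big)\le2\lambda_+\,\E\sum_{i:S_i\le T}R_i\le C(1+T),
\]
with $R_i$ as in the proof of Lemma~\ref{lem:mom}. By the Gaussian Poincar\'e inequality \cite[Ch.~5]{Bog}, the squared Lipschitz constant bounds ${\rm Var}\,q(t)$. Since $\sqrt r$ is integrable, it follows that $\int_\R\E|\rho|\le C\sqrt{1+T}$.

Let $\Theta_hW$ be the shifted noise, so that $\zeta_f(t-h,\Theta_hW)=\zeta_{f(\cdot-h)}(t,W)$. Define the averaging operator
\[
\mathcal Ay(t,W)=\frac1T\sum_{j\in\mathbb Z}\int\chi(v/P)\,y\big(t-v-jP,\Theta_{v+jP}W\big)\dd v .
\]
It preserves positivity, commutes with $\G$, and maps $\zeta_f\one_{[0,T]}$ to $\zeta_{\tilde f}$. Moreover,
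\[
\frac1P\int_0^P(\E\mathcal Aq+\alpha\mathcal A\hat b)=\frac{V_T}T,\qquad \sup_t\E|\mathcal A\rho(t)|\to0 .
\]
The function $\theta\mapsto\mathcal A\hat b(P\theta)$ has period one and $C^2$ norm at most $C_\chi V_T/T$. Let $g_P$ be a subsequential limit in $C^1$.

By \eqref{eq:ext}, $\mathcal Aq\ge(\zeta_{\tilde f}-\mathcal A\hat b+\mathcal A\rho+\G\mathcal Aq)^+$. Let $X^{[j]}$ be the iterates for the input $x_P=\zeta_{\tilde f}-g_P(\cdot/P)$. Induction gives $\E\mathcal Aq\ge\E(X^{[j]})^+-o(1)$, uniformly in time, for each fixed $j$. Letting $T\to\infty$ and then $j\to\infty$ proves \eqref{eq:smooth}.

\emph{Step 2: the leading order.} Let $g$ be a limit point of $g_P$ in $C^1$ as $P\to\infty$. Near time $P\theta$, the input $x_P$ converges to $\tilde\sigma(\theta)\zeta_1-g(\theta)$. Passing to the limit in each iterate, and then letting $j\to\infty$, we obtain from \eqref{eq:smooth} and (i)
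\[
\int_0^1\tilde\sigma\,J_\infty(g/\tilde\sigma)\le\limsup_Pv_P\le\kappa\int_0^1\sigma=\kappa\int_0^1\tilde\sigma .
\]
Lemma~\ref{lem:stat} forces $g=\bs\tilde\sigma$. So $g_P\to\bs\tilde\sigma$ in $C^1$, and $x_P$ is uniformly regular for large $P$. By Lemma~\ref{lem:identity},
\[
v_P\ge\kappa\int_0^1\sigma+\int_0^1K_{x_P}(P\theta)\dd\theta .
\]

\emph{Step 3: the second order.} Fix $\theta$, and put $\delta_P=g_P(\theta)-\bs\tilde\sigma(\theta)$ and $\eps_P=\max(1/P,|\delta_P|)$. Any sequence $P\to\infty$ has a subsequence along which $(1/(P\eps_P),\delta_P/\eps_P)\to(c_1,c_0)\ne(0,0)$. Lemma~\ref{lem:local}(iii) then gives
\[
\frac{K_{x_P}(P\theta)}{\eps_P^2}\to\frac{\E^\circ[(c_1\tilde\sigma'(\theta)D_1-c_0D_0)^2]}{2\tilde\sigma(\theta)} .
\]
If $c_1=0$, this limit is positive and $P^2K_{x_P}(P\theta)\to\infty$. If $c_1>0$, the limit of $P^2K_{x_P}(P\theta)$ is at least $A(\ell^\star)\tilde\sigma'(\theta)^2/\tilde\sigma(\theta)$, by \eqref{eq:lag}. Fatou's lemma yields
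\[
\liminf_{P\to\infty}P^2\Big(v_P-\kappa\int_0^1\sigma\Big)\ge A(\ell^\star)\int_0^1\frac{(\tilde\sigma')^2}{\tilde\sigma}.
\]
Let $\eta\to0$.\qed

\section{Proof of Proposition \ref{prop:exp}}

For exponential $B$, the covariances show that ${\rm d}\zeta_f=-\zeta_f\dd u+{\rm d}M_f$. Here the $M_f$ are jointly Gaussian with independent increments, and ${\rm d}\langle M_f,M_g\rangle=(fg+\G(fg))\dd u$. In particular, ${\rm d}M_{\rm id}=(u-\frac12)\dd M_1+{\rm d}M'$, with $M'$ independent of $M_1$. Since $(\G y)'=y-\G y$, the process $X=X_\star$ is the stationary, reversible diffusion
\[
{\rm d}X=-(\beta+\min(X,0))\dd u+{\rm d}M_1,\qquad {\rm d}\langle M_1\rangle=2\dd u .
\]

The process $\Delta=L_{x_\star}e$ solves $\Delta=e+\G(\one\{X>0\}\Delta)$, so that ${\rm d}\Delta=-\one\{X\le0\}\Delta\dd u+{\rm d}e+e\dd u$. For $e=e_1+\beta\ell$, the process $\tilde\Delta=\Delta-(u-\frac12)X$ therefore satisfies
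\[
{\rm d}\tilde\Delta=-\one\{X\le0\}\tilde\Delta\dd u+\big(\beta(\ell-\tfrac32)-X\big)\dd u+{\rm d}M' .
\]
We may solve this equation from $-\infty$, because $\tilde\Delta$ grows at most linearly in $L^2$ and the damping factor decays exponentially almost surely. Given $X(0)$, the weight $H(0)$ is independent of the past. Given the path of $X$, the contribution of $M'$ has mean zero. Reversing time in \eqref{eq:palm} and \eqref{eq:lag} thus gives
\begin{equation}\label{eq:regress}
\ell^\star=\frac32+\frac{\E_0[F_0F_1]}{\beta\,\E_0[F_0^2]},\qquad F_i=\int_0^\infty e^{-\Lambda(u)}X(u)^i\dd u .
\end{equation}
Here $\E_x$ refers to the diffusion started at $x$, and $\Lambda(u)$ is its time spent below zero during $[0,u]$.

Put $y=x+\beta$, $R=\Phi/\varphi$ and $k=p/\beta$. Then $R'=1+yR$, $R'(\beta)=1/(1-p)$ and $(1-p)R(\beta)=k$. The functions $h_i(x)=\E_xF_i$ are the $C^1$ solutions of polynomial growth of
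\[
h''-(\beta+\min(x,0))h'-\one\{x\le0\}h=-x^i .
\]
For $x\ge0$ they satisfy $h_0'=1/\beta$ and $h_1'=x/\beta+\beta^{-2}$. For $x\le0$,
\[
h_0=1+\frac{1-p}\beta R(y),\qquad h_1=\frac y2-\beta+(1-p)\Big(\frac1{\beta^2}-\frac12\Big)R(y).
\]
The occupation density from $0$ of the diffusion killed at rate $2\cdot\one\{x\le0\}$ is proportional to $\gamma$, where $\gamma=e^{-\beta x}$ for $x\ge0$ and $\gamma=(\varphi R')(y)/(\varphi R')(\beta)$ for $x\le0$. By the Markov property,
\[
\frac{\E_0[F_0F_1]}{\E_0[F_0^2]}=\frac{\int\gamma\,(xh_0+h_1)}{2\int\gamma h_0}.
\]

The functions $y,1,R,R'$ solve $(\varphi v')'=\mu\varphi v$ with $\mu=-1,0,1,2$, respectively. Integration by parts gives the following integrals over $x<0$:
\begin{gather*}
\int\gamma=\frac{k+\beta}2,\qquad \int y\gamma=\frac{\beta(k+\beta)-1}3,\\
(1-p)\int R\gamma=k(k+\beta)-1,\qquad (1-p)\int R'\gamma=k-\vartheta .
\end{gather*}
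The last identity shows that $\vartheta<k$. Using $yR=R'-1$ and adding the integrals over $x>0$, we find
\begin{align*}
2\beta\int\gamma h_0&=\beta^2+3k\beta+2k^2+\frac{2k}\beta+\frac2{\beta^2},\\
\int\gamma\,(xh_0+h_1)&=-\frac{\beta^2}2-\frac{3k\beta}2-k^2+\frac{k-\vartheta}\beta+\frac{k^2}{\beta^2}+\frac{2k}{\beta^3}+\frac4{\beta^4}.
\end{align*}
Substitution in \eqref{eq:regress} gives \eqref{eq:explag}.\qed

\end{document}
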